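# The Capacity Region of Half-Duplex Causal Cognitive Radio Channels with a Randomly Coded Legacy Primary Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** The half-duplex causal cognitive radio channel is considered with a legacy primary pair, which uses an i.i.d. random codebook and a prescribed single-user decoder. The cognitive pair knows that codebook, and may use any code and any adaptive listen-transmit schedule. The exact capacity region is obtained in single-letter form for every discrete memoryless channel with conditionally independent outputs, and for the Gaussian channel with arbitrary gains under a per-frame energy constraint. The converse shows that the cognitive source gains nothing from what it overhears until it can decode the whole primary message. This can fail for random linear codes. For the Gaussian channel at full primary rate, a threshold on the listening time is found beyond which the cognitive rate is bounded regardless of the cognitive power.

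## I. Introduction

An overlay cognitive radio uses its knowledge of the primary message to protect its own receiver and to compensate the primary one [2]. A real radio must acquire this knowledge by listening, and it cannot transmit while it listens. Chatterjee, Wong and Oyman [1] modeled this as the half-duplex causal cognitive radio channel (HD-CCRC), allowing the random schedules of [3]. They gave an achievable region but no converse. For jointly designed codes, constant-gap results on the Gaussian sum capacity followed in [4], [5].

Often the primary pair is already deployed and cannot be redesigned. Jovičić and Viswanath [6] found the Gaussian capacity under such a coexistence requirement, with weak interference at the primary receiver and with the primary message known non-causally. Marić *et al.* [7, Lemma 1] gave a non-causal achievable rate that exploits the interferer's codebook. Marić, Liu and Goldsmith [8] posed the capacity problem for a randomly generated interfering codebook, gave bounds, and also considered causal learning. Exact regions are known when every encoder is drawn from a random ensemble [9], but this excludes encoders that react to what they hear.

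In this work, we determine the capacity region of the HD-CCRC when the primary pair uses an i.i.d. random codebook and one of the single-user decoders of Section II. The channel outputs are assumed conditionally independent, as in the coding theorem of [1]. The cognitive code is unrestricted. The scheme combines early decoding [10] with the two coding methods of [7], and the main contribution is the converse.

The obstacle is partial knowledge. The cognitive source and destination may together determine the primary message when neither can do so alone. Against a linear code, this can suffice to cancel the interference (Remark 2). We rule out every such strategy for i.i.d. codebooks by a uniform law of large numbers over causal encoders. It uses Maurey's sampling method [11] and a counting step like that of [12], followed by image-size arguments in the style of [13], [14].

## II. The Channel Model

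The primary source $S_P$ sends $X$. The cognitive source $S_C$ chooses an *action* $A=(X_C,S)$, where $S\in\{l,t\}$ is its listen-transmit state and $X_C$ is the null symbol if $S=l$. It observes $V$, which is erased if $S=t$. The destinations $D_C$ and $D_P$ observe $Y$ and $Y_P$. The channel is memoryless, with law
$$p(v|x,a)\,p(y|x,a)\,p(y_P|x,a).\tag{1}$$
In the *discrete* case all alphabets are finite. In the *Gaussian* case the null symbol is $0$ and
$$Y_P=X+hX_C+Z_P,\qquad Y=bX+X_C+Z,\qquad V=gX+Z_V\ \text{ if }S=l,$$
with real gains and independent $\mathcal N(0,1)$ noises. Logarithms are binary, and $C(x)=\frac12\log(1+x)$.

**The primary pair.** Time is divided into frames of $n$ symbols, and each frame into $J$ equal slots, with $J\ge1$ fixed. A codebook $\mathbf x(1),\dots,\mathbf x(M)$ is drawn once, with entries i.i.d. according to $Q$, and is revealed to all nodes. Here $Q$ has full support in the discrete case, and $Q=\mathcal N(0,P_P)$ in the Gaussian case. Each frame carries a fresh uniform message $W_P$.

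$D_P$ outputs the codeword with the highest score, and ties count as errors. Each decoder has an associated function $G$ of the laws $\pi^1,\dots,\pi^J$ of $(X,Y_P)$ in the slots. Let $\hat G(\mathbf x,\mathbf y_P)$ be its value at the empirical laws. Any one of the following may be prescribed.

1. *Fixed metric (discrete).* The score is $\sum_i q(x_i,y_{P,i})$ for a real-valued $q$. With $\bar\pi=\frac1J\sum_j\pi^j$, $G$ is the generalized mutual information [15],
$$G=\min\{D(\pi\|Q\times\pi_{Y_P}):\ \pi_{Y_P}=\bar\pi_{Y_P},\ \mathbb E_\pi q\ge\mathbb E_{\bar\pi}q\}.$$
2. *Adaptive metric (discrete).* The score is $\hat G$, where $G=\frac1J\sum_jD(\pi^j\|Q\times\pi^j_{Y_P})$. For $X\sim Q$ this is the average mutual information of the slots.
3. *Nearest neighbor, with gain and noise power fitted in each slot (Gaussian).* The score is $\hat G$, where $G=-\frac1{2J}\sum_j\log(1-\rho_j^2)$ and $\rho_j^2=(\mathbb E XY_P)^2/(\mathbb EX^2\,\mathbb EY_P^2)$ under $\pi^j$.

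In the first case the feasible polytope contains $\bar\pi$ and moves continuously with it [17], so $G$ is continuous there as well.

**The cognitive pair.** A cognitive code may depend on the primary codebook and span any number of frames. Each action is a function of the message $W_C$, local randomness and all past observations. In the Gaussian case $\sum_iX_{C,i}^2\le nP_C$ in every frame, and $P_P,P_C>0$.

A pair $(R_P,R_C)$ is *achievable* if there is a sequence of systems with $n\to\infty$, $\frac1n\log M\to R_P$ and cognitive rate tending to $R_C$, for which the cognitive error probability and the primary frame error rate, averaged over the codebook, tend to zero. The set of achievable pairs is closed. Throughout, $R_P>0$, $R_C\ge 0$, $R=\frac1n\log M$ and $\theta=n^{3/4}$.

We use the following fact. If $\vartheta$ is the angle between an isotropic vector in $\mathbb R^d$, $d\ge2$, and a fixed line, then $\sin^2\vartheta$ is $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Hence
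$$\sigma^{d-1}/(2d)\le\Pr[\sin\vartheta\le\sigma]\le\sigma^{d-1},\qquad0\le\sigma\le1.\tag{2}$$

**Lemma 1.** (a) Fix $r$. If $\hat G(\mathbf x,\mathbf y_P)\ge r$, an independent $Q^n$-word scores at least as high as $\mathbf x$ with probability at most $2^{-nr+O(\log n)}$.

(b) With probability tending to one, the codebook is such that correct decoding always implies $\hat G(\mathbf x(W_P),\mathbf Y_P)\ge R-o(1)$.

*Proof.* In the discrete case, counting joint types gives (a). It also bounds the same probability below by $2^{-n\hat G-O(\log n)}$. For decoder 1, this uses the minimizer rounded to a type, with the remainder for each $y_P$ placed on a letter maximizing $q(\cdot,y_P)$. So if $\hat G\le R-\theta/n$, at least two codewords score as high as $\mathbf x$, except with probability $2\exp(-2^{\theta-O(\log n)})$. A union bound over $(\mathbf x,\mathbf y_P)$ gives (b).

In the Gaussian case $\hat G=-\frac1J\sum_j\log\sin\vartheta_j$. By (2), the independent variables $(\sin\vartheta_j)^{n/J-1}$ stochastically dominate uniform ones, which gives (a). For (b), put $\sigma=2^{-R+\theta/n}$ and take a $1/n$-net of directions in each slot. By (2) and a union bound, each of the $2^{O(n\log n)}$ tuples of directions has two codewords with all $J$ sines at most $\sigma$. So the winning score is at least $R-o(1)$ for every $\mathbf y_P$. ∎

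## III. The Capacity Region of the HD-CCRC with a Legacy Primary Pair

We begin with an outline of the scheme. For a fraction $\tau$ of the frame, $S_C$ is *blind*: its actions, including its schedule, depend on $W_C$ alone. If $\tau<1$, it then decodes $W_P$ and is *informed* for the rest of the frame. Either $S_C$ precodes against the primary codeword, or $D_C$ decodes that codeword.

Cut $[0,1]$ at $\tau$ and at the slot boundaries $j/J$. The pieces are *segments*, blind to the left of $\tau$ and informed to its right. A *plan* consists of $\tau$ and a law $Q(x)p_\lambda(u,a|x)$ for each segment $\lambda$. On blind segments, $U=A$ and is independent of $X$. The outputs are generated by (1), and $G$ is evaluated at the resulting slot laws.

**Table I. Random variables in Theorems 1 and 2**

| Random variable | Definition |
|---|---|
| $\Lambda$ | Segment index, equal to $\lambda$ with probability $w_\lambda$, the length of $\lambda$ |
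| $X$ | Primary code symbol |
| $A=(X_C,S)$ | Input and listen-transmit state of $S_C$ |
| $U$ | Gel'fand–Pinsker auxiliary variable |
| $V,\ Y,\ Y_P$ | Observations at $S_C$, $D_C$, $D_P$ |

A plan is *feasible* for $R_P$ if
$$R_P\le G,\tag{3a}$$
$$\tau=1\quad\text{or}\quad R_P\le\sum_{\lambda\text{ blind}}w_\lambda I(X;V|A,\Lambda=\lambda).\tag{3b}$$
Its *rate* is $\min\{I_1,\max\{I_2,I_3\}\}$, where
$$I_1=I(A;Y|X,\Lambda),\quad I_2=I(U;Y|\Lambda)-I(U;X|\Lambda),\quad I_3=I(X,A;Y|\Lambda)-R_P.$$
Let $R_C^*(R_P)$ be the supremum of the rates of feasible plans, or $-\infty$ if there are none.

**Theorem 1.** For every discrete channel of the form (1), with an i.i.d. primary codebook and decoder 1 or 2, the pair $(R_P,R_C)$ is achievable if and only if $R_C\le R_C^*(R_P)$. It suffices to take $|\mathcal U|\le|\mathcal X||\mathcal A|$.

In the Gaussian case, plans must satisfy $\mathbb EX_C^2\le P_C$ and have the following form.

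- On a blind segment the law of $A$ is arbitrary. We put $\alpha_\lambda=\Pr[S=l]$, $P_\lambda=\mathbb EX_C^2$ and $c_\lambda=0$.
- On an informed segment $X_C=c_\lambda X+\tilde X$, where $\tilde X\sim\mathcal N(0,P_\lambda)$ is independent of $X$, and $U$ is Costa's auxiliary variable.

The sum in (3b) is then $C(g^2P_P)\sum_{\rm blind}w_\lambda\alpha_\lambda$. With $\mathbb E_j$ and $\mathrm{Var}_j$ taken over $\Lambda$ within slot $j$,
$$G=\frac1J\sum_{j}C(\mathsf{SINR}_j),\qquad \mathsf{SINR}_j=\frac{P_P(1+h\,\mathbb E_jc_\Lambda)^2}{1+h^2\,\mathbb E_jP_\Lambda+h^2P_P\mathrm{Var}_j\,c_\Lambda},\tag{4a}$$
$$I_1=\sum_{\rm blind}w_\lambda I_\lambda(X_C;X_C+Z)+\sum_{\rm informed}w_\lambda C(P_\lambda),\tag{4b}$$
$$I_2=\sum_{\rm blind}w_\lambda I_\lambda(X_C;X_C+bX+Z)+\sum_{\rm informed}w_\lambda C(P_\lambda),\tag{4c}$$
$$I_3=I_2+\tau C(b^2P_P)+\sum_{\rm informed}w_\lambda C\Big(\frac{(b+c_\lambda)^2P_P}{1+P_\lambda}\Big)-R_P.\tag{4d}$$

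**Theorem 2.** For the Gaussian channel with any gains, an i.i.d. Gaussian primary codebook, decoder 3 and the per-frame energy constraint, $(R_P,R_C)$ is achievable if and only if $R_C\le R_C^*(R_P)$, evaluated by (4).

*Proof of achievability.* Fix a feasible plan and a primary rate $R<R_P$. It suffices to approach both $I_2$ and $\min\{I_1,I_3\}$, and one frame is enough. In the Gaussian case, first scale $X_C$ down slightly. The quantities in (4) change continuously, and the energy constraint then holds with probability tending to one. $S_C$ falls silent if it would be violated.

**Codebook generation:** For $I_2$, split $W_C$ among the segments. On a blind segment use i.i.d. action codewords. On an informed segment use a Gel'fand–Pinsker code, or Costa's code, for the state $X$ [16, Ch. 7]. If a segment's contribution to $I_2$ is not positive, send no data there and draw $A$ from $p_\lambda(a|x)$.

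For $\min\{I_1,I_3\}$, draw a blind action word for each $w_C$. For each pair $(w_P,w_C)$, draw an informed action word symbolwise from $p_\lambda(a|x_i(w_P))$.

**Encoding:** $S_C$ performs the blind actions. If $\tau<1$, it then estimates $W_P$ and performs the informed actions for that estimate.

**Decoding:** At $S_C$: the blind actions are independent of the primary codewords, so (3b) and the packing lemma make the estimate reliable. We may therefore analyze the system in which $S_C$ uses the true $W_P$.

At $D_P$: the unsent codewords are then independent of $\mathbf Y_P$, and $\hat G\to G>R$ in probability. Lemma 1(a) applies.

At $D_C$: averaged over the codebook, the sent primary word is i.i.d. So the first code achieves $I_2$, segment by segment. For the second, $D_C$ looks for a jointly typical pair $(w_P,w_C)$. A wrong $w_C$ with the right $w_P$ is excluded if $R_C<I_1$, and with a wrong $w_P$ if $R_C<I_3$.

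Finally, fix a good realization of the cognitive code for each primary codebook, and let $R\uparrow R_P$. ∎

**Remark 1.** The optimal blind schedule is random in the sense of [3], but it carries $W_C$, whereas in [1] it carries part of $W_P$. Adapting it to the observations, forwarding compressed observations, and coding across frames give no gain. The proof of Theorem 1 uses only (1), so it also covers full-duplex sources with self-interference.

**Remark 2.** Pairwise independence of the codewords is not enough for the converse. Let $X=(X^{(1)},X^{(2)})$ be two uniform bits, $Y_P=X$ and $Y=X^{(2)}\oplus X_C$. When listening, $X_C=0$ and $V=X^{(1)}$. Take $q=1\{x=y_P\}$ and $R_P=3/2$. Then (3b) forces $\tau=1$, so $I_2=0$, $I_3<0$ and $R_C^*=0$.

Now use a uniformly random binary linear code with a random coset. With high probability its first $(3/4+\epsilon)n$ symbols determine the message. Let $S_C$ listen to them. Every later $X_i^{(2)}$ is then the sum of an affine function of what $S_C$ heard and an affine function of what $D_C$ heard. $S_C$ adds the first to a data bit, and $D_C$ subtracts the second. This achieves $R_C=1/4-\epsilon$, although neither node can decode $W_P$.

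**Remark 3.** The theorems do not cover layered primary codes, a primary receiver that decodes $W_C$, or correlated noises at $S_C$ and $D_C$. In particular, they do not give the capacity region under joint design of both pairs.

## IV. Proof of the Converse

We treat both theorems together. In the Gaussian case, $H$ of an output denotes differential entropy and $|\cdot|$ of an output set denotes volume. Put
$$L=M2^{-\theta},\qquad\delta=2^{-\sqrt n}.$$
A quantity is *negligible* if it is $o(n^{-c})$ for every $c$. All estimates are uniform over the strategies and profiles defined next.

### A. Strategies and profiles

A *strategy* $f$ is a deterministic rule $a_i=f_i(v^{i-1})$ for one frame, obeying the energy constraint if there is one. We compare the real system with the *i.i.d. system*, in which $\mathbf X\sim Q^n$ replaces the codeword. Write $\bar p(v,y|a)$ for the channel averaged over $X\sim Q$, and let $\iota(a)=I(X;V|A=a)$ with $X\sim Q$.

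Let $K$ be the first $k$ with $\sum_{i\le k}\iota(A_i)\ge nR-3\theta$, or $K=n$ if there is none. The *blind history* is $\omega=(K,A^K,V^K)$, and $\mu_f$ is its law in the i.i.d. system. In either system, its law given $\mathbf X=\mathbf x$ is $\ell(\mathbf x,\omega)\mu_f(d\omega)$, where
$$\ell(\mathbf x,\omega)=\prod_{i\le K}\frac{p(v_i|x_i,a_i)}{\bar p(v_i|a_i)}.$$
Note that $\ell$ does not depend on $f$.

Cut the frame at $K$ and at the slot boundaries into blind and informed segments, of lengths $n_\lambda=nw_\lambda$. The *profile* $T$ records $K$ and the following data.

- *Discrete case.* The joint type $\pi_\lambda$ of $(X,A)$ on each segment.
- *Gaussian case.* On each blind segment, $E_\lambda=\|\mathbf X_{C,\lambda}\|^2$. On each informed segment, $\xi_\lambda=\|\mathbf X_\lambda\|$, $\gamma_\lambda=\langle\mathbf X_{C,\lambda},\mathbf X_\lambda\rangle/\xi_\lambda$ and $E_\lambda=\|\mathbf X_{C,\lambda}\|^2-\gamma_\lambda^2$. All are rounded down to multiples of $1/n$. If $\|\mathbf X\|^2>2nP_P$, we set $T=\perp$ instead.

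There are polynomially many profiles. By (1), $\mathbf Y$ and $\mathbf Y_P$ remain memoryless channel outputs given $(\mathbf X,\mathbf A,\mathbf V)$, and hence given the inputs and $T$.

To each $t\ne\perp$ we attach three numbers. In the discrete case let
$$\varphi(\pi)=\min_{U-(X,A)-Y}\big[H(Y|U)+I(U;X)\big],\qquad(X,A)\sim\pi.$$
By the support lemma [13], $|\mathcal U|\le|\mathcal X||\mathcal A|$ suffices, so $\varphi$ is continuous. Put
$$\mathsf N_t=\sum_\lambda w_\lambda H_{\pi_\lambda}(Y|X,A),\quad \mathsf D^0_t=\sum_{\rm blind}w_\lambda\sum_a\pi_\lambda(a)H(\bar p_Y(\cdot|a)),\quad \mathsf D^1_t=\sum_{\rm informed}w_\lambda\varphi(\pi_\lambda).$$
In the Gaussian case, with $\beta_\lambda=b\xi_\lambda+\gamma_\lambda$, put
$$\mathsf N_t=\tfrac12\log2\pi e,\quad \mathsf D^0_t=\sum_{\rm blind}w_\lambda\big[\mathsf N_t+C(b^2P_P)\big],\quad \mathsf D^1_t=\sum_{\rm informed}w_\lambda\Big[\mathsf N_t+C\Big(\frac{\beta_\lambda^2}{n_\lambda+E_\lambda}\Big)\Big].$$
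Our aim is to show that no strategy can make the output entropy per symbol appreciably smaller than
$$\mathsf H_t=\min\{R+\mathsf N_t,\ \mathsf D_t^0+\mathsf D_t^1\}.$$

### B. A uniform law of large numbers

Write $[z]=\min\{z,1\}$. A supremum over the empty set is $0$.

**Lemma 2.** Fix kernels $\kappa_1(\mathbf x,\omega)$ and $\kappa_2(\mathbf x,\omega,\mathbf a',\mathbf y)$ with values in $[0,L]$, and sets $\mathbb A(\mathbf x)$, none depending on the codebook. Suppose that $\omega$, $\mathbf a'$ and $\mathbf y$ each range over a union of $2^{{\rm poly}(n)}$ pieces. Each piece is a point, or a subset of a Euclidean ball of dimension $O(n)$ and radius ${\rm poly}(n)$ on which the kernels are $2^{O(n)}$-Lipschitz, uniformly in $\mathbf x$.

For sub-probability measures $\mu,\nu$ with $\int\kappa_1\,d\mu\le1$ for all $\mathbf x$, define
$$\Gamma_{\mu,\nu}(\mathbf x)=\Big[\int\kappa_1(\mathbf x,\omega)\sup_{\mathbf a'\in\mathbb A(\mathbf x)}\Big[\int\kappa_2(\mathbf x,\omega,\mathbf a',\mathbf y)\,\nu(d\mathbf y)\Big]\,\mu(d\omega)\Big].$$
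For large $n$, with probability at least $1-2e^{-M\delta^2}$ over the codebook,
$$\sup_{\mu,\nu}\Big|\frac1M\sum_{m}\Gamma_{\mu,\nu}(\mathbf x(m))-\mathbb E_{Q^n}\Gamma_{\mu,\nu}(\mathbf X)\Big|=O(\delta).$$

*Proof.* Round $\omega,\mathbf a',\mathbf y$ to $2^{-n^2}$-nets of their pieces. This changes $\Gamma$ by at most $\delta$ and leaves $\int\kappa_1d\mu\le2$. So we may assume that the three ranges are finite, of size $2^{{\rm poly}(n)}$.

Let $L'=\lceil L\delta^{-3}\rceil$. If $\hat z$ is the average of $L'$ i.i.d. variables in $[0,L]$ with mean $z$, then
$$\Pr\big(|[\hat z]-[z]|>\delta\big)\le2e^{-1/(3\delta)}.\tag{5}$$
For $z\le1$ this is Bernstein's inequality. For $z>1$, apply it to $\hat z/z$.

Let $\hat\mu,\hat\nu$ be the empirical measures of $L'$ samples from $\mu$ and from $\nu$. Any missing mass goes to a dummy point where the kernels vanish. Fix $\mathbf x$. Apply (5) to the inner integral for every $(\omega,\mathbf a')$, and to the outer integral with its original integrand. With probability at least $1-\delta$,
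$$|\Gamma_{\hat\mu,\hat\nu}(\mathbf x)-\Gamma_{\mu,\nu}(\mathbf x)|\le\delta+\delta\int\kappa_1\,d\hat\mu .$$
So the expected difference is at most $4\delta$ for each $\mathbf x$. For any codebook and any $\mu,\nu$, some choice of samples therefore makes the mean difference over the codebook and the mean difference under $Q^n$ sum to at most $8\delta$.

The functions $\Gamma_{\hat\mu,\hat\nu}$ take values in $[0,1]$ and form a family that does not depend on the codebook. Its size is $\exp(L'\,{\rm poly}(n))\le\exp(M\delta^2)$, because $\theta\gg\sqrt n$. By Hoeffding's inequality, the codebook average of each member is within $\delta$ of its mean, except with probability $2e^{-2M\delta^2}$. A union bound completes the proof. ∎

We apply Lemma 2 to polynomially many choices of kernels below. Call a codebook *good* if all these conclusions and Lemma 1(b) hold. This has probability tending to one.

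### C. The blind phase

Let $\tilde\ell=\min\{\ell,L\}$. In the Gaussian case, set $\tilde\ell=0$ if $\|\mathbf x\|^2>2nP_P$ or some $|v_i|>n$, and omit histories of the latter kind when applying Lemma 2. Using an auxiliary coin, define an event $\mathcal E$ with probability $\tilde\ell/\ell$ given all other variables.

Choose test functions $\psi_1,\psi_2,\dots$ with $\mathbb E_Q\psi_r(X,a)=0$ for all $a$, as follows. In the discrete case take all functions $(1\{x=x_0\}-Q(x_0))1\{a=a_0\}$. In the Gaussian case take $xx_C$, and the real and imaginary parts of $(e^{\mathrm isx}-\mathbb Ee^{\mathrm isX})e^{\mathrm is'x_C}$ for rational $s,s'$, listed so that $|s'|\le r$.

Let $\chi$ range over the indicators of letters in the discrete case, and let $\chi(x)=x^2$ in the Gaussian case. With $\mathcal I$ ranging over the intervals of the frame, put
$$\Delta=\Big[\max_{\chi,\mathcal I}\Big|\frac1n\sum_{i\in\mathcal I}(\chi(X_i)-\mathbb E_Q\chi)\Big|+\sum_{\lambda\text{ blind}}\sum_r2^{-r}\Big[\Big|\frac1n\sum_{i\in\lambda}\psi_r(X_i,A_i)\Big|\Big]\Big].$$

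**Lemma 3.** For good codebooks, $\Pr(\mathcal E)\to1$ and $\mathbb E\Delta\to0$, uniformly in $f$.

*Proof.* In the i.i.d. system, $X_i$ is independent of the past, which determines $A_i$ and the event $\{i\le K\}$. So $\log\ell-\sum_{i\le K}\iota(A_i)$ and the sums of the $\psi_r$ are stopped martingales with variance $O(n)$. Also $\sum_{i\le K}\iota(A_i)\le\log L-2\theta+O(1)$. The inequalities of Chebyshev and Kolmogorov give both claims in that system.

To pass to the real system, apply Lemma 2 with $\mu=\mu_f$, with inner factor $1$, and with $\kappa_1=\tilde\ell$ or $\kappa_1=\tilde\ell\Delta$. This transfers $\Pr(\mathcal E)$ and $\mathbb E(\Delta1_{\mathcal E})$. In the Gaussian case there is one piece for each listening pattern, and the kernels are $L\,{\rm poly}(n)$-Lipschitz on it. ∎

### D. The output cannot be confined to a small set

Let $\zeta_t=2^{n\mathsf H_t-n^{4/5}}$.

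**Lemma 4.** For good codebooks, every strategy $f$, every $t\ne\perp$ and every set $\mathcal B$ with $|\mathcal B|\le\zeta_t$, the probability $\Pr(\mathbf Y\in\mathcal B,\,T=t,\,\mathcal E)$ is negligible.

*Proof.* Let $k$ be the value of $K$ in $t$. A prime denotes the last $n-k$ coordinates. Let $\mathcal M$ be the event that $K=k$ and the blind segments match $t$. Let $\mathbb A(\mathbf x)$ be the set of continuations $\mathbf a'$ for which the informed segments match $t$. It depends only on $\mathbf x'$. By (1), given $\mathbf X=\mathbf x$, the probability in question is at most
$$\int\tilde\ell\,1_{\mathcal M}\sup_{\mathbf a'\in\mathbb A(\mathbf x)}p(\mathcal B|\mathbf x,a^k,\mathbf a')\,d\mu_f.\tag{6}$$

*Step 1: passage to the i.i.d. system.* Take $\kappa_1=\tilde\ell1_{\mathcal M}$ and $\kappa_2=\min\{\zeta_t\,p(\mathbf y|\mathbf x,a^k,\mathbf a'),L\}$. Let $\nu$ be $1/\zeta_t$ times counting or Lebesgue measure on $\mathcal B$. In the Gaussian case $\mathcal M$ depends only on $\omega$, so we restrict $\omega$ to $\mathcal M$. We also discard outputs with some $|y_i|>n$, which have negligible probability. The hypotheses of Lemma 2 then hold.

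For inputs with profile $t$, the variable $-\log p(\mathbf Y|\mathbf x,\mathbf a)$ is within $\theta$ of $n\mathsf N_t$, except with negligible probability. Since $\mathsf H_t\le R+\mathsf N_t$, we have $L/\zeta_t\ge2^{-n\mathsf N_t+\theta}$. So the truncation in $\kappa_2$ has negligible effect, and (6) differs negligibly from $\Gamma_{\mu_f,\nu}(\mathbf x)$. By Lemma 2, it suffices to bound the mean of (6) under $Q^n$.

*Step 2: the blind part.* We claim that in the i.i.d. system $\Pr(Y^k\in\mathcal B_0,\mathcal M)$ is negligible whenever $\log|\mathcal B_0|\le n\mathsf D^0_t-2\theta$.

By Azuma's inequality, or a chi-square tail bound, $\prod_{i\le k}\bar p(Y_i|A_i)\le2^{-n\mathsf D_t^0+\theta}$ on $\mathcal M$, except with negligible probability. The density of $(y^k,v^k)$ is $\prod_i\bar p(y_i|a_i)\,\bar p(v_i|y_i,a_i)$. For fixed $y^k$, the product of the second factors integrates to one over $v^k$, since $a_i$ depends only on $v^{i-1}$. The remaining probability is thus at most $|\mathcal B_0|2^{-n\mathsf D_t^0+\theta}\le 2^{-\theta}$.

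*Step 3: the informed part.* We claim that
$$\mathbb E_{Q^{n-k}}\sup_{\mathbf a'\in\mathbb A(\mathbf X)}p(\mathcal B_1|\mathbf X',\mathbf a')\tag{7}$$
is negligible whenever $\log|\mathcal B_1|\le n\mathsf D^1_t-\frac12n^{4/5}$.

In the discrete case, suppose that (7) is at least $2n^{-c}$. Then a set of words $\mathbf x'$ of probability at least $n^{-c}$ admits continuations with $p(\mathcal B_1|\mathbf x',\mathbf a')\ge n^{-c}$. Let $\mathbf X'$ be uniform on this set, and use those continuations. The words have prescribed types, so
$$H(\mathbf X')\ge\sum_{\rm informed}n_\lambda H_{\pi_\lambda}(X)-O(\log n).$$
Given the inputs, the Hamming distance from $\mathbf Y'$ to $\mathcal B_1$ is zero with probability at least $n^{-c}$. By McDiarmid's inequality its mean is $O(\sqrt{n\log n})$. Describing $\mathbf Y'$ by a nearest point of $\mathcal B_1$ and the differing coordinates gives
$$H(\mathbf Y')\le\log|\mathcal B_1|+O(\sqrt n\log^2n).$$
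With $U_i=(Y_{k+1}^{i-1},X_{i+1}^n)$, telescoping gives
$$H(\mathbf Y')-H(\mathbf X')=\sum_{i>k}\big(H(Y_i|U_i)-H(X_i|U_i)\big)\ge\sum_{\rm informed}n_\lambda\big(\varphi(\pi_\lambda)-H_{\pi_\lambda}(X)\big).$$
For the inequality, take $U=(i,U_i)$ with $i$ uniform on $\lambda$. Then $(X_i,A_i)\sim\pi_\lambda$ and $U-(X_i,A_i)-Y_i$. The three displays give $\log|\mathcal B_1|\ge n\mathsf D_t^1-O(\sqrt n\log^2n)$, a contradiction.

In the Gaussian case $\beta_\lambda^2$ and $E_\lambda$ are $O(n)$. For any matching inputs, except with negligible probability, the density of $\mathbf Y'$ is at most $2^{-(n-k)\mathsf N_t+\theta}$ and each informed segment satisfies
$$\big\|\mathbf Y_\lambda-\beta_\lambda\mathbf x_\lambda/\|\mathbf x_\lambda\|\big\|^2\le n_\lambda+E_\lambda+\theta,\qquad\|\mathbf Y_\lambda\|^2\ge\beta_\lambda^2+n_\lambda+E_\lambda-\theta.$$
If $n_\lambda\ge2\theta$, the squared sine of the angle between $\mathbf Y_\lambda$ and $\mathbf x_\lambda$ is then at most the ratio of the two right-hand sides. This condition does not involve $\mathbf a'$. For fixed $\mathbf y_\lambda$, (2) shows that $\mathbf X_\lambda$ meets it with probability at most
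$$2^{-n_\lambda C(\beta_\lambda^2/(n_\lambda+E_\lambda))+O(\theta)}.$$
Segments with $n_\lambda<2\theta$ contribute only $O(\theta\log n)$ to $n\mathsf D_t^1$. Integrating over $\mathcal B_1$ bounds (7) by $|\mathcal B_1|2^{-n\mathsf D_t^1+O(\theta\log n)}$ plus a negligible term. This proves the claim.

*Step 4: combining the parts.* Let $\mathcal B_0$ consist of the $y^k$ whose section $\{\mathbf y':(y^k,\mathbf y')\in\mathcal B\}$ is too large for Step 3. Since $\mathsf H_t\le\mathsf D_t^0+\mathsf D_t^1$, we have $\log|\mathcal B_0|\le n\mathsf D_t^0-\frac12n^{4/5}$.

In the mean of (6), bound $\tilde\ell$ by $\ell$ and move the supremum inside the average over $Y^k$. Step 2 handles $Y^k\in\mathcal B_0$. Step 3 handles every other section, because $\mathbf X'$ is independent of $(X^k,V^k,Y^k)$ in the i.i.d. system. ∎

### E. Single-letterization

Let $(R_P,R_C)$ be achievable. Choose a sequence of good codebooks and cognitive codes for which both error probabilities vanish.

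In any frame, $W_C$, the local randomness and the earlier observations determine a random strategy $F$. It is independent of that frame's primary message and noises. Given $F$, the frame's output is independent of $W_C$ and the earlier outputs. So the mutual information between $W_C$ and all outputs of $D_C$ is at most the sum of $I(F;\mathbf Y)$ over the frames.

Fix a frame, with primary error probability $P_e$, and put
$$r_t=\tfrac1n\min\{I(F;\mathbf Y|W_P,T=t),\ I(F;\mathbf Y|T=t)\}.$$
This is at most $\log|\mathcal Y|$ or $C(P_C)$. We have $I(F;\mathbf Y|T=t)\le nr_t+I(F;W_P|T=t)$ and $I(F;W_P|T)\le H(T)$. Therefore
$$I(F;\mathbf Y)\le n\,\mathbb Er_T+2H(T)=n\,\mathbb Er_T+O(\log n).\tag{8}$$

The set $\mathcal B_{f,t}=\{\mathbf y:p(\mathbf y|f,t)\ge1/\zeta_t\}$ has size at most $\zeta_t$. By Lemmas 3 and 4, $\Pr(T=\perp\text{ or }\mathbf Y\in\mathcal B_{F,T})\to0$. Call $t\neq\perp$ *regular* if, given $T=t$,
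$$\Pr(\text{primary error})\le\tfrac12,\qquad\mathbb E\Delta\le\epsilon_n,\qquad\Pr(\mathbf Y\in\mathcal B_{F,t})\le\epsilon_n.$$
By Markov's inequality, $\epsilon_n\to0$ can be chosen so that $T$ is irregular with probability at most $2P_e+o(1)$.

In both the discrete and Gaussian cases $p(\mathbf y|f,t)\le1$, and $\mathsf H_t$ is bounded. So regular profiles satisfy
$$H(\mathbf Y|F,T=t)\ge n\mathsf H_t-o(n).\tag{9}$$
By Fano's inequality and (8), we can choose for each $n$ a frame and a regular profile $t$ with $r_t\ge R_C-o(1)$. From now on we condition on $T=t$, and we extract a plan from this sequence.

*The limiting plan.* Let $\pi_\lambda$ be the law of $(X_i,A_i)$ with $i$ uniform on $\lambda$. Pass to a subsequence on which $k/n\to\tau$, so that the weights converge. Segments of zero limiting weight are omitted from the plan.

In the discrete case, let the $\pi_\lambda$ converge. On informed segments choose $U$ to attain $\varphi$ at the limit.

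In the Gaussian case, the blind $\pi_\lambda$ have bounded second moments, so we may let them converge weakly. On informed segments $\xi_\lambda^2/n_\lambda\to P_P$, since $\mathbb E\Delta\to0$. Along a further subsequence, set $c_\lambda=\lim\gamma_\lambda/\xi_\lambda$ and $P_\lambda=\lim E_\lambda/n_\lambda$. Energy can only be lost in these limits, so the plan meets the power constraint.

In both cases, $\mathbb E\Delta\to0$ shows that the limiting laws have $X\sim Q$. On blind segments it also shows that $X$ is independent of $A$ in the discrete case, and of $X_C$ in the Gaussian case. We give the plan the limiting law of $A$ there.

*Feasibility.* If $\tau<1$, then $K<n$ for large $n$, so $\sum_{i\le K}\iota(A_i)\ge nR-3\theta$. Taking expectations and limits gives (3b).

In the discrete case, the slot types of $(X,Y_P)$ converge in probability to those of the plan. In the Gaussian case, the same holds for the slot averages of $X^2$ and $XY_P$, by the test function $xx_C$. The slot average of $Y_P^2$ is asymptotically at least its value under the plan. In both cases $\hat G\le G+o(1)$ in probability. Decoding is correct with probability at least $1/2$, so Lemma 1(b) gives (3a).

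*The rate.* With the right-hand sides evaluated under the plan,
$$\tfrac1nH(\mathbf Y|T=t)\le H(Y|\Lambda)+o(1),\qquad\tfrac1nH(\mathbf Y|W_P,T=t)\le H(Y|X,\Lambda)+o(1).\tag{10}$$
In the discrete case this follows from subadditivity and concavity.

In the Gaussian case, an informed segment has $\mathbb E\|\mathbf Y_\lambda\|^2=\beta_\lambda^2+E_\lambda+n_\lambda+O(1)$. Subtracting $\beta_\lambda\mathbf X_\lambda/\|\mathbf X_\lambda\|$, which is a function of $W_P$, leaves energy $E_\lambda+n_\lambda+O(1)$. The Gaussian maximum-entropy bound gives the informed terms of (10). It also shows that segments of vanishing weight contribute at most $o(n)$.

A blind segment contributes at most $n_\lambda H(bX+X_C+Z)$ and $n_\lambda H(X_C+Z)$ respectively, computed under $\pi_\lambda$. These entropies converge. Indeed, the densities converge pointwise and are bounded by one, and their bounded second moments make the tails of the entropy integrals uniformly small.

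Next, $\mathsf N_t\to H(Y|X,A,\Lambda)$ and $\mathsf D_t^0+\mathsf D_t^1\to H(Y|\Lambda)-I_2$. The latter follows from the choice of $U$ in the discrete case, and from (4c) in the Gaussian case. Now (9) and (10) give
$$\tfrac1nI(F;\mathbf Y|T=t)\le\max\{I_2,I_3\}+o(1).$$
Since $H(\mathbf Y|F,W_P,T=t)\ge n\mathsf N_t$, (10) also gives
$$\tfrac1nI(F;\mathbf Y|W_P,T=t)\le I_1+o(1).$$
Hence $R_C\le\min\{I_1,\max\{I_2,I_3\}\}$ for a feasible plan. This proves Theorems 1 and 2. ∎

## V. Comparison with the Non-Causal Capacity of [6]

In [6] the primary keeps its full rate $C(P_P)$. For $0<h\le1$, the non-causal cognitive capacity is then $\frac12\log P_C+O(1)$ as $P_C\to\infty$. It is suggested in [6, Sec. 5.2] that the delay for acquiring the message is negligible when $S_C$ has a 10 dB advantage over $D_P$. Theorem 2 gives the exact cost in our model. Put
$$\alpha=\frac{C(P_P)}{C(g^2P_P)},\qquad\alpha_c=1-\frac{P_P}{J(1+P_P)}.$$

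**Corollary 1.** Under the assumptions of Theorem 2, let $h\ne0$ and $R_P=C(P_P)$.

(a) $R_C^*>0$ if and only if $g^2>1$.

(b) If $\alpha<\alpha_c$, then $R_C^*=\frac{1-\alpha}2\log P_C+O(1)$ as $P_C\to\infty$.

(c) If $\alpha_c<\alpha<1$, then $R_C^*$ is bounded uniformly in $P_C$ and $b$.

*Proof.* If $\tau=1$, then (3a) and (4a) force $X_C=0$. Otherwise (3b) requires listening for a fraction at least $\alpha$ of the frame, so $\alpha\le\tau<1$. This gives necessity in (a). For sufficiency, listen throughout $[0,\alpha]$. Then use a small $c_\lambda$ with $hc_\lambda>0$, and a much smaller $P_\lambda>0$. Every $\mathsf{SINR}_j$ is at least $P_P$.

For (b), revealing $S$ to $D_C$ gives $I_1\le1+(1-\alpha)C(P_C/(1-\alpha))$. For the lower bound, listen throughout $[0,\alpha]$, and then take $c_\lambda^2P_P=P_C/2$ and $P_\lambda=\epsilon P_C$. A slot with blind fraction $s<1$ has $\mathsf{SINR}\to(1-s)/(s+2\epsilon)$. If the last slot has $s=0$, it alone satisfies (3a) for small $\epsilon$. Otherwise the earlier slots have $\mathsf{SINR}=P_P$, and $\alpha<\alpha_c$ gives $(1-s)/s>P_P$ in the last. So the plan is feasible for small fixed $\epsilon$ and large $P_C$. Its rate is $(1-\alpha)C(\epsilon P_C)$.

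For (c), take a feasible plan with $\tau<1$. The first $J-1$ slots are blind and have $\mathsf{SINR}\le P_P$, so $\mathsf{SINR}_J\ge P_P$. The blind fraction $s$ of the last slot is at least $s_0=1-J(1-\alpha)$. Hence $\eta=P_Ps/(1-s)$ is at least $\eta_0=P_Ps_0/(1-s_0)>1$. With $z=h\,\mathbb E_Jc_\Lambda$ and $d=1+h^2\mathbb E_JP_\Lambda$, the Cauchy–Schwarz inequality gives
$$1\le\frac{\mathsf{SINR}_J}{P_P}=\frac{(1+z)^2}{d+\eta z^2}\le\frac1d+\frac1{\eta_0}<2.$$
Thus $h^2\mathbb E_JP_\Lambda\le1/(\eta_0-1)$. By (3a), each earlier slot has $C(\mathsf{SINR}_j)\ge2C(P_P)-C(2P_P)>0$, which bounds its power too. Finally, $I_1\le C(\mathbb EP_\Lambda)$. ∎

As an example, take $P_P=10$, $g^2=10$ and $h=1$, so that $\alpha\approx0.52$. For $J=1$ we have $\eta_0>10.8$, and no cognitive code of any power exceeds $0.071$ bit per channel use. For $J\ge2$ the cognitive capacity grows as approximately $0.24\log P_C$, against $0.5\log P_C$ in the non-causal model.
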